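# The Reach of Symmetry in Preconditioning Overparameterized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Widening a network without changing its function changes the Hessian at a global minimum. Sareen et al. (2026) showed that neuron splitting acts as a diagonal preconditioner. We ask how well conditioned a minimum can become when every function-preserving widening is allowed. For ReLU there is no barrier. Given any input density on $\mathbb R^d$ with finite second moments, every regular network with at least $\lceil\log_2(d+1)\rceil+5$ hidden layers can be widened until the nonzero eigenvalues of its population Hessian agree to within a factor $1+\eta$, for any $\eta>0$. The original weights are untouched, and to first order one gradient step then does the work of a Newton step. With one hidden layer this is impossible. For tanh we prove the opposite at every depth: any equivalent network, of any width, preconditions the original weights exactly as some neuron splitting does.

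## 1 Introduction

A network with spare neurons can represent its target in many ways, and gradient descent does not treat them alike. Rescaling can make a ReLU minimum arbitrarily sharp (Dinh et al., 2017), and a good choice of scales can speed up training (Lebeurrier et al., 2026). Extra width provides two further operations. One can split a neuron into copies, or add *0-type* neurons whose outgoing weights vanish or cancel (Fukumizu and Amari, 2000; Şimşek et al., 2021).

Sareen et al. (2026) proved that splitting replaces the nonzero spectrum of the Hessian $H$ by that of $K^{1/2}HK^{1/2}$, where $K$ is diagonal. They note that this cannot repair curvature that is badly aligned with the coordinate axes. We ask whether that restriction belongs to splitting or to overparameterization itself: *among all networks that compute a given function, how small can the condition number be?* The answer depends on the activation.

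**Regime 1: Full Preconditioning.** In a ReLU network of modest depth, 0-type neurons alone realize an arbitrarily accurate Newton preconditioner. The infimum of the condition number is $1$, whatever the target.

**Regime 2: Diagonal Preconditioning.** In a tanh network, the diagonal matrices of Sareen et al. are the only preconditioners that any widening can induce on the weights. Correlation between two weight derivatives gives a floor that no width removes.

**Contributions.**

- We construct widenings of deep ReLU networks with condition number at most $1+\eta$. In particular, every continuous piecewise linear function has such a representation with $O(\log(d+1))$ layers (Sections 3.1 and 3.2).
- We show that some depth is needed. Certain functions with $5k$ kinks have condition number at least $k^4/2$ in every one-hidden-layer representation (Section 3.3).
- We determine the preconditioner induced on the weights by an arbitrary equivalent tanh network (Section 4).

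Proofs are in Appendix A, and Appendix B discusses earlier work.

## 2 Preliminaries

**Networks and Data.** Networks are fully connected, with $d$ inputs, $L$ hidden layers, biases and one affine output. Every weight is trainable, including those equal to zero. The input distribution $\mathcal D$ has a density and finite second moments. Norms of functions, inner products and null sets refer to $\mathcal D$.

We write $\sigma(t)=\max(t,0)$. A function is *CPL* if it is continuous and is affine on each of finitely many polyhedra covering $\mathbb R^d$. A ReLU network is *regular* if each hidden pre-activation is nonzero almost everywhere. All ReLU networks below are regular, including those we construct.

**Features and Conditioning.** A neuron $v$ has pre-activation $z_v$, activation $h_v$ and backward signal $\delta_v=\partial f_\theta/\partial z_v$. The *feature* of a parameter is the derivative of $f_\theta$ with respect to it. This is $\delta_vh_w$ for the weight from $w$ to $v$, and $\delta_v$ for the bias of $v$.

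Let $J$ send a parameter vector $u$ to the corresponding combination of features, and let $T=\operatorname{im}J$. Difference quotients of $f_\theta(x)$ in $\theta$ are locally $O(1+|x|)$, so dominated convergence makes $J$ the Fréchet derivative of $\theta\mapsto f_\theta\in L^2(\mathcal D)$. With target $f_\theta$, the population loss therefore satisfies

$$\tfrac12\|f_{\theta+u}-f_\theta\|^2=\tfrac12u^\top Hu+o(|u|^2),\qquad H=J^*J .$$

The nonzero eigenvalues of $H$ are those of $JJ^*=\sum_g g\otimes g$, where $g$ ranges over the features. Following Sareen et al., we study $\kappa(\theta)=\lambda_{\max}(H)/\lambda_{\min}^+(H)$, where $\lambda^+_{\min}$ is the least nonzero eigenvalue. Their average-case measure $\omega$, the ratio of the arithmetic to the geometric mean of the nonzero eigenvalues, lies between $1$ and $\kappa$.

**The Effective Preconditioner.** Suppose $f_{\theta'}=f_\theta$ and $T\subseteq T'$, where primes refer to $\theta'$. The cost of reproducing a motion $u$ of $\theta$ inside $\theta'$ is

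$$Q(u)=\min\{|u'|^2: J'u'=Ju\}.$$

The minimizer is orthogonal to $\ker J'$, so

$$\lambda_{\min}^+(H')\,Q(u)\le u^\top Hu\le\lambda_{\max}(H')\,Q(u). \tag{1}$$

When $H$ is nonsingular, splitting gives $Q(u)=u^\top K^{-1}u$. Newton's method corresponds to $Q(u)$ being proportional to $u^\top Hu$.

## 3 ReLU Networks: Full Preconditioning

### 3.1 Nearly Perfectly Conditioned Minima

Put $\ell=\lceil\log_2(d+1)\rceil$. A *0-type widening* is a finite sequence of steps, each adding either a neuron with zero outgoing weights, or two neurons with equal pre-activations and opposite outgoing weights. It preserves the depth, the existing weights, and the function on all of $\mathbb R^d$. It also preserves the existing features, so $T\subseteq T'$.

**Theorem 3.1 (Full Preconditioning).** *Let $\theta$ be a ReLU network with $L\ge\ell+5$ hidden layers, and let $\eta>0$. Then $\theta$ has a 0-type widening $\theta'$ with $\kappa(\theta')\le1+\eta$. In particular, every CPL function on $\mathbb R^d$ is computed by a network with $\ell+5$ hidden layers and condition number at most $1+\eta$.*

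By (1), $Q(u)$ is then proportional to $u^\top Hu$ up to a factor $1+\eta$. This has a direct meaning for gradient descent.

**Corollary 3.2 (One-Step Correction).** *Let $Ju\ne0$, and let $\mathcal L_t$ be the loss of the widened architecture for the displaced target $f_{\theta+tu}$. Then*

$$\limsup_{t\to0}\frac{\mathcal L_t\big(\theta'-\lambda_{\max}(H')^{-1}\nabla\mathcal L_t(\theta')\big)}{\mathcal L_t(\theta')}\le\eta^2 .$$

The same widening and step size serve every direction $u$. The construction can also produce other spectra.

**Corollary 3.3 (Prescribed Eigenvalues).** *For $\theta$ and $\eta$ as above there is an integer $p$ with the following property. For every $N$ and all $\mu_1,\dots,\mu_N>0$, some 0-type widening has exactly $p+N$ nonzero eigenvalues, which after division by a common factor match $(1,\dots,1,\mu_1,\dots,\mu_N)$ to relative error $\eta$.*

### 3.2 The Construction

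Although 0-type neurons do not affect the output, the weights between them can dominate the Hessian.

> **Example: A Silent Neuron and a Cancelling Pair.** Let $\varphi\ge0$. Put a neuron $\sigma(s\varphi+1)$ with zero outgoing weights in layer $L-1$. Put two neurons $\sigma(\zeta)$ with output weights $s$ and $-s$ in layer $L$. The zero weights joining the first neuron to the pair have features
> $$\pm s^2\,\mathbf 1_{\{\zeta>0\}}\,\varphi+O(s).$$

We want these dominant features to be nearly an orthonormal basis of $T'$. There are two obstacles. First, each $\varphi$ must be nonnegative, which works against orthogonality. On $[0,1]$ with uniform inputs, even $x$ and $1-x$ have a Gram matrix of condition number $3$. Second, the neurons that compute the $\varphi$ contribute features of their own. Any feature outside the exact span of the dominant ones creates a small nonzero eigenvalue. The basis must therefore span every intermediate result of its own computation.

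**Cells.** A *cell* is a set of positive mass on which the hidden pre-activations of $\theta$ have a prescribed pattern of strict signs. Freezing the activation pattern shows that each cell $C$ is defined by finitely many strict affine inequalities. The minimum $\zeta_C$ of these affine functions is positive exactly on $C$ and is nonzero almost everywhere. The cells are disjoint and cover almost all inputs. On each of them the activations of $\theta$ are affine and its backward signals are constant.

Choose a point $p_C\in C\cap\operatorname{supp}\mathcal D$ in each cell, and put

$$P=\{p_C\}_C,\qquad r_C(x)=|x-p_C|_1,\qquad r=\min_Cr_C.$$

**Circuits.** A *circuit* is a finite list of *gates* $\sigma(z)$. Each $z$ is an affine function of $x$ plus a linear combination of earlier gates, and is nonzero almost everywhere. The gates $\sigma(\pm x_i)$ are always included. The *level* of a gate is one more than the highest level it uses, with $x$ at level $0$. The *depth* of a circuit is its highest level, and its *span* is the span of its gates and the constant $1$.

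Fix a circuit of depth at most $\ell$ whose span $V_0$ contains $r$ and all $\zeta_C$ (Appendix A.1). Include the level-one gates $\sigma(\pm(x_i-p_{C,i}))$, whose sum is $r_C$.

**Frames.** An *$\epsilon$-frame* is a finite family of nonnegative CPL functions such that, for each cell $C$, the members not null on $C$ have Gram matrix in $L^2(\mathcal D|_C)$ within $\epsilon$ of the identity in operator norm. It *covers* a space $V$ if, on each cell, every element of $V$ agrees almost everywhere with a linear combination of members.

The next two lemmas remove the two obstacles.

**Lemma 3.4 (Nonnegative Frames).** *For every $\epsilon>0$ there is an $\epsilon$-frame $\Phi$ covering $V_0$, each member of which agrees with an element of $V_0$ on a neighbourhood of $P$.*

**Lemma 3.5 (Masking).** *The circuit for $V_0$ extends to a circuit of depth at most $\ell+3$ whose span $V$ contains a $2\epsilon$-frame $\Phi'$ covering $V$ itself.*

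For Lemma 3.5, we add a tall, narrow spike to each intermediate result in the computation of $\Phi$. The spike dominates its norm and makes it nearly orthogonal to everything else. The intermediate results thereby become members of the frame, and one further level removes the spikes from the final outputs.

### 3.3 One Hidden Layer Is Not Enough

**Proposition 3.6 (Shallow Floor).** *Let $\mathcal D$ be uniform on $[0,1]$, and let the CPL function $f$ change slope at each point $\frac14+\frac{j}{10k}$, $j=1,\dots,5k$. Every one-hidden-layer ReLU network computing $f$ has $\kappa\ge k^4/2$.*

By Theorem 3.1, six hidden layers bring the infimum for the same function down to $1$.

## 4 Tanh Networks: Diagonal Preconditioning

A tanh network with $L\ge1$ is *irreducible* if the pre-activations in each hidden layer are nonconstant and distinct up to sign, and each hidden neuron has a nonzero outgoing weight. Any network computing a nonconstant function can be made irreducible by merging and deleting neurons.

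A *splitting* replaces each hidden neuron $i$ by $m_i$ copies and multiplies their outgoing weights by real numbers $\alpha_{i,1},\dots,\alpha_{i,m_i}$ with sum $1$. Put $q_i=\sum_a\alpha_{i,a}^2$, and put $m=q=1$ for the inputs and the output. Copy $a$ of neuron $i$ has activation $h_i$ and backward signal $\alpha_{i,a}\delta_i$. Splitting therefore replaces $JJ^*$ by $JKJ^*$, where $K$ is diagonal with

$$K_{\text{weight }j\to i}=q_im_j,\qquad K_{\text{bias of }i}=q_i. \tag{2}$$

This is the preconditioner of Sareen et al. (2026, Theorem 5.3). A general equivalent network can be much more complicated. It may split each weight separately or contain entire cancelling subnetworks, and its Hessian may have larger rank. None of this gives a new preconditioner on the weights.

**Theorem 4.1 (Diagonal Rigidity).** *Let $\theta$ be irreducible, and let $\theta'$ be any tanh network with $f_{\theta'}=f_\theta$. Then the depths agree and $T\subseteq T'$. There is a splitting $\theta''$ of $\theta$, in no layer wider than $\theta'$, whose matrix (2) satisfies*

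$$Q(u)=u^\top K^{-1}u$$

*for all $u$ with zero bias coordinates. If no hidden neuron of $\theta'$ is constant, this identity holds for all $u$, and $\kappa(\theta')\ge\kappa(\theta'')$.*

**Corollary 4.2 (A Floor at Every Width).** *If the features of two distinct weights of $\theta$ have cosine $\rho$, then every equivalent tanh network, with or without constant neurons, satisfies*

$$\kappa(\theta')\ge\frac{1+|\rho|}{1-|\rho|}.$$

*For every $\mathcal D$ and every depth, there are targets for which this floor is arbitrarily large.*

The two regimes differ in their supply of exact linear relations. Added ReLU neurons can re-express the original features in a better basis. Added tanh neurons cannot mix the features of different weights, as we deduce from a theorem of Ax (1971).

## 5 Discussion

### 5.1 Implications for Optimization

For deep ReLU networks of unrestricted width, neither the target nor the input density forces a minimum to be poorly conditioned. Nor does axis alignment limit what symmetry can achieve. Corollary 3.3 shows that any finite pattern of outliers is compatible with any representable target, so an explanation of observed spectra must use a size constraint or the training dynamics.

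For tanh networks without constant neurons, optimizing $\kappa$ over all equivalent networks reduces to choosing two numbers $(m_i,q_i)$ per neuron. The diagonal analysis of Sareen et al. is exhaustive there.

### 5.2 Limitations and Future Work

Theorem 3.1 is an existence result. Its widening depends on $\mathcal D$, uses large weights, and can have width exponential in $d$. We do not claim that training finds it. Corollary 3.2 concerns small displacements of the target, and $\kappa$ does not measure higher-order behaviour along the kernel of $H$.

We leave open the ReLU depths from $2$ to $\ell+4$, the best conditioning at polynomial width, and the effect of constant tanh neurons on bias coordinates.

## 6 Conclusion

Function-preserving widening gives deep ReLU networks an arbitrarily accurate Newton preconditioner. On the weights of a tanh network it gives exactly the diagonal preconditioners produced by splitting.

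## A Proof Details

### A.1 Two Facts About Circuits

**Representation.** *Any finite set of CPL functions lies in the span of a circuit of depth at most $\ell$.*

By Wang and Sun (2005), every CPL function on $\mathbb R^d$ is a linear combination of maxima of at most $d+1$ affine functions. We may take the functions within each maximum to be distinct. As in Arora et al. (2018), evaluate each maximum along a binary tree of height at most $\ell$, using $\max(a,b)=a+\sigma(b-a)$. The pre-activation $b-a$ vanishes only where two distinct affine functions agree, which is a null set.

**Layout.** *A circuit of depth $D$ can be laid out in any number $D'\ge D$ of regular ReLU layers, with all activations in its span $V$. From layer $D$ on, each layer together with $1$ spans $V$.*

Let layer $k$ contain the gates of level $k$, and a neuron $\sigma(h+1)=h+1$ for each gate $h$ of lower level. The input stays available through $x_i=\sigma(x_i)-\sigma(-x_i)$.

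### A.2 Proof of Lemma 3.4 (Nonnegative Frames)

Choose a basis $v_1,\dots,v_n$ of $V_0$ among the gates and $1$, so that $v_j\ge0$. For each cell $C$, choose $g_1,\dots,g_m\in V_0$ whose restrictions form an orthonormal basis of the image of $V_0$ in $L^2(\mathcal D|_C)$. We omit the index $C$ when working in one cell. Let $\gamma>0$ be small. Constants in $O(\cdot)$ depend only on the choices made so far.

**Step 1: Disjoint functions.** In each cell there are nonnegative CPL functions $\beta_0,\dots,\beta_n,\psi_1,\dots,\psi_N$ of unit norm, with disjoint compact supports in $C\setminus\{p_C\}$, such that each $\mathbf 1_Cg_i$ is within $\gamma$ of $\operatorname{span}\{\psi_k\}$.

To obtain them, approximate the $\mathbf 1_Cg_i$ by step functions on a common finite family of disjoint closed cubes of positive mass in $C\setminus\{p_C\}$. After subdividing and shrinking, reserve $n+1$ cubes of negligible total mass for the $\beta_j$. Replace each indicator by a nearby nonnegative CPL function supported in its cube, and normalize.

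**Step 2: Values on the cell boundaries.** The nonnegative CPL function $\varrho=\min(r,\max_C\sigma(\zeta_C))$ vanishes exactly on the null set $Z=P\cup(\mathbb R^d\setminus\bigcup_CC)$. Put

$$b_j=\sigma\big(v_j-\sigma(M\varrho-1)\big).$$

Then $0\le b_j\le v_j$, and $b_j=v_j$ near $Z$. As $M\to\infty$, $b_j\to0$ off $Z$. By dominated convergence we can fix $M$ with $\|b_j\|\le\gamma^2$ for all $j$. Define

$$e_j=b_j+\gamma\sum_C\beta_{C,j},\qquad j=1,\dots,n,$$

and let $E$ be the linear map on $V_0$ with $Ev_j=e_j$. For every $v\in V_0$, the function $v-Ev$ vanishes near $Z$. Since $\partial C\subseteq Z$, the function $\mathbf 1_C(v-Ev)$ is CPL. Also $\|Eg_i\|=O(\gamma)$.

**Step 3: Exact spanning.** Fix a cell and let $R_{ik}=\langle g_i,\psi_k\rangle$. Then $RR^\top=I+O(\gamma)$. The matrix $\Lambda=R^\top(RR^\top)^{-1}$ satisfies $R\Lambda=I$ and $\|\Lambda\|_F^2=\operatorname{Tr}(RR^\top)^{-1}=O(1)$. Define

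$$\Delta_i=\mathbf 1_C(g_i-Eg_i)-\sum_kR_{ik}\psi_k,\qquad \chi=\sum_i|\Delta_i|+\sqrt\gamma\,\beta_0,$$

$$\varphi_k=\psi_k+\sum_i\big(\Lambda_{ki}\Delta_i+|\Lambda_{ki}|\,\chi\big).$$

These functions are CPL, and they vanish outside $C$ and near $P$. Since $\chi\ge|\Delta_i|$, we have $\varphi_k\ge0$. The identity $R\Lambda=I$ gives constants $c_i$ with

$$\sum_kR_{ik}\varphi_k=\mathbf 1_C(g_i-Eg_i)+c_i\chi. \tag{3}$$

Let $\Phi$ consist of the $e_j/\gamma$ together with the functions $\chi/\sqrt\gamma$ and $\varphi_k$ of all cells. Since $Eg_i\in\operatorname{span}\{e_j\}$, equation (3) shows that $\Phi$ covers $V_0$. Near $P$, the member $e_j/\gamma$ equals $v_j/\gamma$, and all other members vanish.

**Step 4: Near orthonormality.** We have $\|\Delta_i\|=O(\gamma)$, and hence $\|\chi\|=O(\sqrt\gamma)$. In $L^2(\mathcal D|_C)$,

$$\|e_j/\gamma-\beta_j\|\le\gamma,\qquad\|\chi/\sqrt\gamma-\beta_0\|=O(\sqrt\gamma),$$

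$$\sum_k\|\varphi_k-\psi_k\|^2\le4m\|\Lambda\|_F^2\|\chi\|^2=O(\gamma).$$

Thus the members not null on $C$ differ from an orthonormal family by functions whose squared norms sum to $O(\gamma)$. Their Gram matrix is $I+O(\sqrt\gamma)$ in operator norm, regardless of $N$. Taking $\gamma$ small completes the proof. ∎

### A.3 Proof of Lemma 3.5 (Masking)

Take $\Phi$ from Lemma 3.4. For $\varphi\in\Phi$, let $v_\varphi\in V_0$ agree with $\varphi$ near $P$. By Appendix A.1, some circuit $h_j=\sigma(z_j)$, $j=1,\dots,S$, of depth at most $\ell$ has $\Phi$ in its span. We will add modified versions of these gates, but not the gates themselves.

**Step 1: Spikes.** For $t>0$, let $\tau_{C,t}=\sigma(t-r_C)$, a valid gate of level $2$. It is not null, because $p_C\in\operatorname{supp}\mathcal D$. Its normalization $\hat\tau_{C,t}$ satisfies, for every fixed $g\in L^2(\mathcal D)$,

$$|\langle g,\hat\tau_{C,t}\rangle|\le\|g\,\mathbf 1_{\{r_C<t\}}\|\longrightarrow0\qquad(t\to0). \tag{4}$$

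We can therefore choose, one after another, radii

$$t_*>t_0>t_1>t_1'>\dots>t_S>t_S'$$

such that $\Phi$ and all normalized spikes of these radii form a $\frac32\epsilon$-frame. We take $t_*$ small enough that each ball $\{r_C\le t_*\}$ lies in $C$, and that $\varphi=v_\varphi$ on these balls for all $\varphi\in\Phi$.

Add to the circuit the spikes of radii $t_*,t_0,t_1,\dots,t_S$. The spikes of primed radii are not added.

**Step 2: Masked gates.** Consider

$$(t_0-t_j')\,\tau_{C,t_j}-(t_j-t_j')\,\tau_{C,t_0}.$$

It equals $(t_0-t_j)(t_j'-r_C)$ where $r_C\le t_j$, is negative where $t_j\le r_C<t_0$, and vanishes elsewhere. Sum suitable positive multiples of it over the cells. This gives a combination $w_j$ of existing gates which vanishes off $U=\{r<t_0\}$, is nonzero almost everywhere on $U$, and satisfies

$$\sigma(w_j)=\sum_C\hat\tau_{C,t_j'}.$$

For $j=1,\dots,S$ in order, add the gate

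$$y_j=\sigma(\tilde z_j+M_jw_j),$$

where $\tilde z_j$ is $z_j$ with each earlier $h_i$ replaced by $y_i$. By induction its level is at most two more than that of $h_j$, and off $U$ its pre-activation is $z_j$. In particular $y_j=h_j$ off $U$.

The sets $\{\tilde z_j+Mw_j=0,\ w_j\ne0\}$ are disjoint for different $M$. The pre-activation is therefore nonzero almost everywhere for all but countably many choices of $M_j$. Moreover,

$$\|y_j/M_j-\sigma(w_j)\|\le\|\tilde z_j\|/M_j.$$

Let $\Phi'$ consist of $\Phi$, the normalized spikes of unprimed radii, and the $y_j/M_j$. On each cell, $y_j/M_j$ takes the place of $\hat\tau_{C,t_j'}$ in the frame of Step 1. Choosing the $M_j$ successively large makes $\Phi'$ a $2\epsilon$-frame.

**Step 3: Recovering $\Phi$.** Write $\varphi\in\Phi$ as a combination of $1$ and the $h_j$, and let $\tilde\varphi$ be the same combination of $1$ and the $y_j$. Then $\tilde\varphi=\varphi$ off $U$. Let $A$ exceed the Lipschitz constant of $\varphi-v_\varphi$ for the norm $|\cdot|_1$. Add the gate with pre-activation

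$$\tilde\varphi-v_\varphi+A(r-t_*)-M\sum_C\tau_{C,t_*},$$

which has level at most $\ell+3$. Its sign is as follows.

- Where $r>t_*$, it equals $\varphi-v_\varphi+A(r-t_*)$. This is positive, since $\varphi-v_\varphi$ vanishes on $\{r\le t_*\}$ and $r-t_*$ is the distance to that set.
- Where $t_0\le r\le t_*$, it equals $(A+M)(r-t_*)$. This is negative except on the null set $\{r=t_*\}$.
- Where $r<t_0$, it is at most a constant minus $M(t_*-t_0)$. This is negative for large $M$.

The gate is therefore valid, and it equals

$$\varphi-v_\varphi+A\,\sigma(r-t_*)=\varphi-v_\varphi+A\Big(r-t_*+\sum_C\tau_{C,t_*}\Big).$$

All terms other than $\varphi$ are already in the span, so this gate enlarges the span by exactly $\varphi$.

After doing this for each $\varphi$, the span is $V=V_0+\operatorname{span}\Phi'$. Since $\Phi\subseteq\Phi'$ covers $V_0$, the frame $\Phi'$ covers $V$. ∎

### A.4 Proof of Theorem 3.1 and Its Corollaries

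Choose $\epsilon<1/3$ with $(1+3\epsilon)/(1-3\epsilon)<1+\eta$, and take $V$ and $\Phi'$ from Lemma 3.5. For $s>0$, widen $\theta$ as follows.

1. Lay out the circuit alongside $\theta$ in layers $1,\dots,L-1$.
2. For each $\varphi\in\Phi'$, add to layer $L-1$ a silent neuron $\sigma(s\varphi+1)=s\varphi+1$, with zero outgoing weights. This is possible because $L-2\ge\ell+3$.
3. For each cell, add to layer $L$ two neurons with the same incoming weights, which read $\zeta_C$ from the circuit. Give them output weights $s$ and $-s$.

All weights between old and new hidden neurons are zero. Carried out from the first layer upward, this is a 0-type widening, and the result is regular.

The old backward signals are unchanged. The pair for $C$ has backward signals $\pm s\mathbf 1_C$. These cancel in backpropagation, so every other new neuron has backward signal zero. Thus all backward signals are constant on each cell. Every activation agrees on each cell with an element of $V$, since $V$ contains the affine functions and $\sigma(\zeta_C)=\mathbf 1_C\zeta_C$. As $\Phi'$ covers $V$, every feature lies in

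$$\mathcal U=\operatorname{span}\{\mathbf 1_C\varphi: C\text{ a cell},\ \varphi\in\Phi'\}.$$

This includes the features of the zero weights between old and new neurons.

The weights from silent neurons to pairs have features $\pm s\mathbf 1_C(s\varphi+1)$. Every other feature has norm $O(s)$, and the number of features does not depend on $s$. Hence, as $s\to\infty$,

$$\frac{J'J'^*}{2s^4}\longrightarrow\sum_C\sum_{\varphi\in\Phi'}(\mathbf 1_C\varphi)\otimes(\mathbf 1_C\varphi) \tag{5}$$

on the fixed finite-dimensional space $\mathcal U$.

The non-null functions $\mathbf 1_C\varphi$ form a basis of $\mathcal U$ whose Gram matrix $G$ is within $2\epsilon$ of $I$. The limit in (5) has the same eigenvalues on $\mathcal U$ as $G$. For large $s$ we conclude that $T'=\mathcal U$ and $\kappa(\theta')\le1+\eta$.

Finally, Appendix A.1 represents any CPL function by a regular network with $\ell+5$ hidden layers. This gives the last assertion of the theorem. ∎

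**Corollary 3.2.** Put $g=Ju\in T'$ and $\lambda=\lambda_{\max}(H')$. The initial residual is $-tg+o(t)$, so the step is $t\lambda^{-1}J'^*g+o(t)$. The new residual is $-t(I-\lambda^{-1}J'J'^*)g+o(t)$. On $T'$ the operator in parentheses has norm at most $1-(1+\eta)^{-1}\le\eta$. ∎

**Corollary 3.3.** Let $p=\dim\mathcal U$. By (4), we can add $N$ further spikes in one cell to the circuit, and their normalizations to $\Phi'$, obtaining a $3\epsilon$-frame that covers the new span. Use $s\sqrt{\mu_i}$ in place of $s$ in their silent neurons.

The limit in (5) now has the eigenvalues of $D^{1/2}GD^{1/2}$, where $D=\operatorname{diag}(1,\dots,1,\mu_1,\dots,\mu_N)$. This matrix lies between $(1-3\epsilon)D$ and $(1+3\epsilon)D$. Since $3\epsilon<\eta$, the min-max principle gives the claim for large $s$. ∎

### A.5 Proof of Proposition 3.6 (Shallow Floor)

Put $h=1/(10k)$. Each feature is piecewise affine with at most one breakpoint. Let $W(t)$ be the sum, over the features, of the squared change of slope at $t$.

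A feature whose slope changes by $c\ne0$ at $t\in[\frac14,\frac34]$ is $\pm c$ times one of

$$\sigma(x-t),\qquad\sigma(t-x),\qquad x\mathbf 1_{\{x>t\}},\qquad x\mathbf 1_{\{x<t\}}.$$

Its integral has absolute value at least $|c|/32$. Testing $JJ^*$ on the constant function gives

$$\lambda_{\max}\ge2^{-10}\sum_{t\in[1/4,\,3/4]}W(t).$$

At each listed kink, choose a neuron with that breakpoint. Its activation is a feature. Divide the kinks into $k$ consecutive blocks of five. In each block, three of the chosen neurons, at $t<t'<t''$, are active on the same side. The hat function of height one with these knots is a combination of their activations, so it equals $Ju$ for some $u\perp\ker J$.

The hat has squared norm at most $4h/3$, and its slope changes by at least $1/h$ in absolute value at $t'$. Cauchy–Schwarz gives $h^{-2}\le|u|^2W(t')$, so $\lambda_{\min}^+\le\frac43h^3W(t')$. Summing over the blocks yields

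$$\kappa\ge2^{-10}\cdot\tfrac34\,kh^{-3}\ge k^4/2.\qquad∎$$

### A.6 Independence of Tanh Features

We use the following case of Ax (1971, Theorem 3). *If analytic functions $y_1,\dots,y_n$ on $\mathbb R^d$ are linearly independent over $\mathbb Q$ modulo constants, then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+\operatorname{rank}(\partial y_i/\partial x_j).$$

Fields and ranks are taken in the fraction field of the analytic functions.

Let $N_1,N_2,\dots$ be finite sets of nonconstant real functions, with the members of each set distinct up to sign. Suppose that $N_1$ consists of affine functions and that $N_{l+1}\subseteq\operatorname{span}_{\mathbb R}(1,\tanh N_l)$. Put $F_0=\mathbb R(x_1,\dots,x_d)$ and $F_l=F_{l-1}(\tanh N_l)$.

**Lemma A.1.** *For each $l$, the functions $1$, $\tanh z$ and $\tanh'z$, for $z\in N_l$, are linearly independent over $F_{l-1}$.*

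*Proof.* Assume the claim at all levels below $l$. For $k\le l$, consider the additive group generated modulo constants by $N_k$, together with $x_1,\dots,x_d$ when $k=1$. It is finitely generated and torsion-free. Let $Y_k$ be a basis, represented by integer combinations of the generators, and let $Y$ be the concatenation of $Y_1,\dots,Y_l$.

The family $Y$ is $\mathbb Q$-independent modulo constants. Otherwise, take a relation with highest level $k$, where necessarily $k\ge2$. Its level-$k$ part is a nonconstant element of $\operatorname{span}(1,\tanh N_{k-1})$ that lies in $F_{k-2}$. This contradicts the claim at level $k-1$.

Every member of $Y$ lies in $\mathbb C(x,e^{2Y})$, and the Jacobian of $Y_1$ has rank $d$. By Ax's theorem applied to $2Y$, the $d+|Y|$ functions $x_i$ and $e^{2y}$ are algebraically independent. Thus $t=(e^{2y})_{y\in Y_l}$ is a family of independent indeterminates over

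$$\mathbb F=\mathbb C(x,e^{2Y_1},\dots,e^{2Y_{l-1}})\supseteq F_{l-1}.$$

For $z\in N_l$ we have $e^{2z}=c_zt^{n_z}$, with $c_z>0$ and a nonzero integer vector $n_z$. Therefore

$$\tanh z=1-\frac2{1+c_zt^{n_z}},\qquad\tanh'z=\frac{4c_zt^{n_z}}{(1+c_zt^{n_z})^2}.$$

Suppose that $a+\sum_z(a_z\tanh z+b_z\tanh'z)=0$ with coefficients in $\mathbb F$. Substitute $t_i=s^{\nu_i}$, where the integer vector $\nu$ is orthogonal to none of the nonzero vectors $n_z$ and $n_z\pm n_{z'}$. Replacing $z$ by $-z$ where needed, we may assume $k_z=\langle n_z,\nu\rangle>0$. The pairs $(k_z,c_z)$ are then distinct.

If some $(a_z,b_z)\ne(0,0)$, choose such a $z$ with $k_z$ maximal. The number $s_0=c_z^{-1/k_z}e^{i\pi/k_z}$ is a simple root of $1+c_zs^{k_z}$. It is a root of $1+cs^k$ with $c>0$ and $0<k\le k_z$ only if $(k,c)=(k_z,c_z)$. Hence no other term of the relation has a pole at $s_0$. The double pole forces $b_z=0$, and the simple pole then forces $a_z=0$, a contradiction. So all $a_z$ and $b_z$ vanish, and then $a=0$. ∎

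Call a product $\xi_0\xi_1\cdots\xi_L$ a *word* if its letters satisfy

$$\xi_0\in\{1,x_1,\dots,x_d\},\qquad\xi_l\in\{1\}\cup\tanh N_l\cup\tanh'N_l.$$

Applying Lemma A.1 from level $L$ downward shows that distinct words are linearly independent over $\mathbb R$. They are analytic and $\mathcal D$ has a density, so they are also independent in $L^2(\mathcal D)$.

### A.7 Proof of Theorem 4.1 (Diagonal Rigidity)

Let $N_l$ contain the nonconstant pre-activations in hidden layer $l$ of either network, one from each sign class, keeping the signs used by $\theta$. Negating a neuron's bias and its incoming and outgoing weights is an orthogonal change of parameters that preserves the function. We may thus assume that every nonconstant hidden pre-activation of $\theta'$ lies in the corresponding $N_l$.

**Step 1: Depth.** By irreducibility and Lemma A.1, $f_\theta$ is nonconstant. If the depths differed, with larger value $M$, then $f_\theta$ would lie both in $\operatorname{span}(1,\tanh N_M)$ and in $F_{M-1}$. Lemma A.1 excludes this.

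**Step 2: Copies.** A *copy* of a neuron $i$ of $\theta$ is a neuron of $\theta'$ in the same layer with the same pre-activation. Inputs and the output are their own copies. Let $m_i$ be the number of copies. We claim that for every non-input neuron,

$$\sum_{v\text{ copy of }i}\delta_v'=\delta_i\ne0. \tag{6}$$

Put $N_{L+1}=\{f_\theta\}$. Each $y\in N_{l+1}$ has a unique expansion $y=c+\sum_{z\in N_l}A_{yz}\tanh z$. In either network, the weights entering a neuron with pre-activation $y$ from the neurons with pre-activation $z$ therefore sum to $A_{yz}$. For a constant neuron the corresponding sum is zero.

Let $B(z)$ be the sum of the backward signals of the neurons with pre-activation $z$. In either network it satisfies

$$B(z)=\tanh'z\sum_{y\in N_{l+1}}A_{yz}B(y),\qquad B(f_\theta)=1.$$

The recursion is the same in both, which proves the equality in (6). In $\theta$, distinct paths from $i$ to the output contribute distinct words to $\delta_i$, and some path has nonzero weights. Hence $\delta_i\ne0$.

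It follows that $m_i\ge1$ and $T\subseteq T'$. Define $q_i>0$ by

$$\frac1{q_i}=\min\Big\{\sum_vc_v^2:\sum_{v\text{ copy of }i}c_v\delta'_v=\delta_i\Big\}.$$

By (6), $q_i\ge1/m_i$, and $q_i=1$ if $m_i=1$. These are exactly the values taken by $\sum_a\alpha_a^2$ on real $m_i$-tuples with sum $1$. So there is a splitting $\theta''$ with these $m_i$ and $q_i$.

**Step 3: Decoupling.** Consider a feature $\delta'_vh'_w$, where $w$ is an input or a nonconstant neuron in layer $l-1$. Expand it over paths. Each resulting word has

- the letter $1$ at all levels below $l-1$;
- the letter $h'_w$ at level $l-1$;
- for hidden $v$, the letter $\tanh'z'_v$ at level $l$, or $1$ if $v$ is constant;
- only letters $1$ or $\tanh'$ at higher levels.

Thus $h'_w$ is its only letter of type $x$ or $\tanh$. The word determines $l$ and $h'_w$, and for hidden $v$ it determines either $z'_v$ or the fact that $v$ is constant. The features of biases, and of weights leaving constant neurons, contain no letter of type $x$ or $\tanh$.

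For a weight $j\to i$ of $\theta$, let $\mathcal W_{ij}$ be the set of words of the above form with $h'_w=h_j$ and $z'_v=z_i$. These sets are disjoint. The feature $\delta_ih_j$, and the features of weights from copies of $j$ to copies of $i$, use only words in $\mathcal W_{ij}$. No other feature uses any of them.

Let $u$ have zero bias coordinates. By independence of words, $J'u'=Ju$ holds exactly when

$$\sum_{v\text{ copy of }i}\Big(\sum_{w\text{ copy of }j}u'_{vw}\Big)\delta'_v=u_{ij}\delta_i\qquad\text{for every weight }j\to i,$$

and the remaining coordinates of $u'$ contribute the zero function. A solution of least norm sets those coordinates to zero and spreads each inner sum equally over the $m_j$ copies. Hence

$$Q(u)=\sum_{j\to i}\frac{u_{ij}^2}{q_im_j}=u^\top K^{-1}u.$$

**Step 4: Biases.** Suppose $\theta'$ has no constant hidden neuron. The only features without a letter of type $x$ or $\tanh$ are then those of biases. For hidden $v$, every word of $\delta'_v$ has $\tanh'z'_v$ as its lowest letter other than $1$. The output bias contributes the word $1$. The bias equations therefore decouple in the same way, and the bias coordinate $u_i$ costs $u_i^2/q_i$.

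So $Q(u)=u^\top K^{-1}u$ for all $u$. By (1), every eigenvalue of $K^{1/2}HK^{1/2}$ lies in $[\lambda^+_{\min}(H'),\lambda_{\max}(H')]$. These are the nonzero Hessian eigenvalues of $\theta''$, so $\kappa(\theta'')\le\kappa(\theta')$. ∎

### A.8 Proof of Corollary 4.2 (A Floor at Every Width)

Let $X$ be the principal $2\times2$ submatrix of $K^{1/2}HK^{1/2}$ for the two weights. By Theorem 4.1 and (1), it is positive definite with condition number $c\le\kappa(\theta')$. Moreover,

$$\frac{(c+1)^2}{c}=\frac{(X_{11}+X_{22})^2}{X_{11}X_{22}(1-\rho^2)}\ge\frac4{1-\rho^2},$$

which gives $c\ge(1+|\rho|)/(1-|\rho|)$.

For the last claim, take the width-one network $f(x)=\tanh(\cdots\tanh(wx_1))$ with $L$ hidden layers and $w\ne0$. As $w\to0$, dominated convergence shows that the feature of $w$ tends to $x_1$ in $L^2(\mathcal D)$. So does the feature of the output weight divided by $w$. Hence $|\rho|\to1$. ∎

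## B Related Work

**Symmetry and curvature.** The closest work is Sareen et al. (2026), from which we take the preconditioning viewpoint, the measures $\kappa$ and $\omega$, and the matrix (2). They list 0-type neurons among the symmetries, following Şimşek et al. (2021), while their Hessian formulas concern splitting. Dinh et al. (2017) and Lebeurrier et al. (2026) change curvature by rescaling, which is also diagonal. Zhao et al. (2022) relate the gradient at an optimally teleported point to the Newton direction at that point. To our knowledge, Theorem 3.1 is the first result that equalizes the entire nonzero population spectrum of a nonlinear network while fixing its function.

**Conditioning of networks.** Agarwal et al. (2020) show that depth improves the kernel matrices of random networks on a finite sample, and Zhao et al. (2024) bound Gauss–Newton condition numbers in terms of the architecture and data. On a finite sample, the rank cannot exceed the sample size. The population problem has no such cap, which is why Lemma 3.5 is needed.

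Fourth-power conditioning is known for a fixed grid of ReLUs (Hong et al., 2022). Huang et al. (2026) show that it survives all rescalings of a family of signed splits at certain shallow local minima. Proposition 3.6 uses global and localized tests of the same kind as theirs, and applies to all shallow representations at zero loss.

**Tanh networks.** Identifiability is due to Sussmann (1992) for one hidden layer, Fefferman (1994) for generic deep networks, and Vlačić and Bölcskei (2020) without genericity. Nonsingularity of $H$ was characterized by Fukumizu (1996) for one hidden layer and by Grohs and Trödler (2026) at general depth. We claim neither fact as new. Theorem 4.1 adds an exact comparison between the curvature of an irreducible network and that of every redundant representation of it.

**Ingredients of the construction.** Cancelling pairs with a large output scale appear in lazy training (Chizat et al., 2019). Theiss et al. (2026) use added, duplicated and rescaled neurons to reshape the Gram matrix of hidden activations in shallow networks. Lemma 3.4 starts from the classical device of placing a finite-dimensional subspace of $L^p$ in a slightly perturbed span of disjoint functions (Lindenstrauss and Pełczyński, 1968). Our version must also preserve nonnegativity and continuity across cells, and Lemma 3.5 makes the resulting family span its own computation.
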